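\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Optimality and rigidity of biased Riemannian splines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the equations of Cabrera and Hatton for force-minimizing trajectories on a Riemannian manifold $(Q,g)$, with cost cometric $\tilde g$, are sufficient for optimality. First, we treat the dual cometric $\tilde g=g^*$ on an arbitrary complete manifold. We prove that all solutions are local minimizers if and only if $g$ is flat, and that minimizers are unique for all boundary data if and only if $Q$ is Euclidean space. Second, we treat arbitrary cometrics on closed manifolds. If all solutions are local minimizers, then $Q$ is aspherical and all Lyapunov exponents of its geodesic flow vanish. On surfaces, and in every dimension when $g$ has no focal points or has nonnegative Ricci curvature, this property holds if and only if both the curvature tensor and the biasing tensor vanish. Finally, we give examples, including ordinary splines that buckle.
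\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A mechanical system with kinetic metric $g$ follows a trajectory $\gamma(t)\in Q$ when it is driven by the force $F=g(a,\bullet)$, where $a=\nabla_{\dot\gamma}\dot\gamma$. A cometric $\tilde g$, which describes the actuators, assigns to this motion the cost
\begin{equation}\label{eq:cost}
I(\gamma)=\int_0^T\tilde g(F,F)\,dt .
\end{equation}
The control problem is to minimize $I$ with the duration, the end positions and the end velocities prescribed.

The main theorem of Cabrera and Hatton \cite[Theorem 4.1]{CH} states that a curve solves this problem if and only if it satisfies the Hamiltonian system \eqref{eq:system} below, whose solutions they call \emph{biased splines}. Their proof identifies the system with Pontryagin's necessary conditions, so the equivalence is one about critical points. We determine, for large classes of triples $(Q,g,\tilde g)$, exactly when it holds for minimizers, local or global.

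\paragraph{The dual metric case} For $\tilde g=g^*$ the solutions are the Riemannian cubics of \cite{NHP,CL}. Their second variation and conjugate points are studied in \cite{CLC,Goodman}, and existence and the Palais--Smale condition in \cite{GGP,Schrader}. Short pieces of cubics are minimizing \cite{Goodman}, and minimizing interpolants on fine grids are unique \cite{HW}. In the large, Pauley and Noakes \cite{PN} found cubics in negative curvature that cannot be extended for all time. Tahraoui and Vialard \cite{TV} observed numerically, on a diffeomorphism group, that a cubic reparametrization of a geodesic can fail to minimize a relaxed cost.

By analogy with geodesics, one might expect cubics to be unique and minimizing on Cartan--Hadamard manifolds. Theorem~\ref{thm:dual} shows that \emph{among all complete manifolds, only Euclidean space has either property, and all cubics are local minimizers only on flat manifolds}. This is a rigidity statement in the spirit of Hopf \cite{Hopf} and Burago--Ivanov \cite{BI}, but it requires no compactness, topological hypothesis or curvature bound.

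\paragraph{The general cometric case} When the biasing tensor $\nabla\tilde g$ is nonzero, reparametrized geodesics are generally not solutions, and different arguments are needed. Theorem~\ref{thm:general} treats closed manifolds and all cometrics. On a closed surface, \emph{all biased splines are local minimizers if and only if $g$ is flat and $\nabla\tilde g=0$}. The same holds in every dimension if $g$ has no focal points (for instance, if it is nonpositively curved) or if it has nonnegative Ricci curvature.

For the remaining closed manifolds we prove that the property forces asphericity and the vanishing of all Lyapunov exponents of the geodesic flow. We do not know whether it forces flatness there. Nor do we classify non-parallel cometrics on noncompact manifolds.

\paragraph{Overview of key concepts} The obstructions come from the ability of a controlled system to slow down. In the dual case we move along a geodesic with the time laws $t^3$ and $t^2$. Local minimality for the first makes the stable and unstable Jacobi fields of Hopf and Green \cite{Hopf,Green} coincide. For the second, it gives a one-sided inequality of order $1/2$ for their squared lengths. A Liouville lemma then makes these lengths constant. For a general cometric we use the fact that braking, travelling and accelerating again costs only $O(1/T)$. Hence, if all biased splines minimize, those of bounded speed must be geodesics.

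\paragraph{Outline of the paper} Section~\ref{sec:prelim} fixes the setting and relates local minimality, global minimality and uniqueness. Section~\ref{sec:dual} treats the dual metric. Section~\ref{sec:general} treats general cometrics and ends with examples. Appendix~\ref{app} derives the second variation formula that we use.

\section{Preliminaries: splines, stability and uniqueness}\label{sec:prelim}

In this section, we set up the variational problem and compare several ways in which the spline equations could be sufficient.

\subsection{The control problem}

Throughout, $Q$ is connected of dimension $d\ge1$, the tensors $g$ and $\tilde g$ are smooth and positive definite, and $g$ is complete. Norms and distances refer to $g$. We write $\nabla$ for its Levi-Civita connection on all tensors, $D_t$ for the covariant derivative along a curve, and $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$.

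As in \cite{CH}, let $h(a,a)=\tilde g(g(a,\bullet),g(a,\bullet))$, with dual cometric $h^*$. Then $I=\int h(a,a)\,dt$, and $\nabla h=0$ if and only if $\nabla\tilde g=0$. We assume that $h\ge\lambda g$ for a constant $\lambda>0$. This is automatic if $Q$ is closed or $\nabla\tilde g=0$, and it passes to covering spaces.

For boundary data $b=(z_0,z_1,T)\in TQ\times TQ\times(0,\infty)$, let $\cP_b$ be the set of $H^2$ curves on $[0,T]$ with initial state $z_0$ and final state $z_1$. A curve is \emph{optimal} if it realizes $S(b)=\inf_{\cP_b}I$. The function $S$ is upper semicontinuous, since a competitor can be rescaled in time and adjusted near its ends.

A \emph{biased spline}, or simply a \emph{spline}, is the curve $q(t)$ in a solution of
\begin{equation}\label{eq:system}
\begin{aligned}
\dot q&=v, & D_tv&=\tfrac12h^*(\alpha,\bullet),\\
D_t\alpha&=-p, & D_tp&=-\tfrac14(\nabla_\bullet h^*)(\alpha,\alpha)+\ip{\alpha}{R(\bullet,v)v}.
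\end{aligned}
\end{equation}
The curve determines $\alpha=2h(a,\bullet)$ and $p$. Geodesics are the solutions with $\alpha=p=0$. The Hamiltonian $H=\frac14h^*(\alpha,\alpha)+\ip pv$ is conserved.

\begin{lemma}\label{lem:compact}
Consider splines of bounded cost, whose initial states and durations lie in compact subsets of $TQ$ and $(0,\infty)$. Along all of them, $(q,v,\alpha,p)$ stays in one compact set.
\end{lemma}

\begin{proof}
Every $H^2$ curve satisfies
\begin{equation}\label{eq:speed}
\bigl|\,|v(t)|-|v(0)|\,\bigr|\le (T I/\lambda)^{1/2}.
\end{equation}
Thus $(q,v)$ stays in a compact set. In a parallel orthonormal frame, $\alpha$ is bounded in $L^2$, and so $\ddot\alpha$ is bounded in $L^1$ by \eqref{eq:system}. These two bounds give a $C^1$ bound on $\alpha$.
\end{proof}

The next proposition is known for $h=g$ \cite{GGP,Schrader}. We use the development of curves, as in \cite{HW}.

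\begin{proposition}\label{prop:PS}
The set $\cP_b$ is a complete Hilbert manifold on which $I$ is smooth, satisfies the Palais--Smale condition and attains its minimum. The critical points of $I$ are exactly the splines in $\cP_b$.
\end{proposition}

\begin{proof}
Fix an orthonormal frame at the initial point. By completeness, each $\xi\in C^0([0,T],\R^d)$ determines a curve whose velocity has components $\xi$ in the parallel transported frame. The curve and the frame depend smoothly on $\xi$. The $H^2$ curves with initial state $z_0$ correspond to $\xi_u=\xi_0+\mathcal Iu$, where $u\in L^2$ and $\mathcal Iu(t)=\int_0^tu$. The cost and the final state are
\[
I(u)=\int_0^T\ip{N(\xi_u)u}{u}\,dt\qquad\text{and}\qquad \mathcal E(\xi_u),
\]
where $N$ and $\mathcal E$ are smooth on $C^0$, and $N(\xi)\ge\lambda$ is the matrix of $h$ in the frame. The final state can be varied freely in a chart, so $u\mapsto\mathcal E(\xi_u)$ is a submersion. Hence $\cP_b$ is a nonempty closed submanifold of $L^2$.

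Let $u_k$ be a Palais--Smale sequence. It is bounded, so we may assume that $u_k\rightharpoonup u$. Since $\mathcal I:L^2\to C^0$ is compact, $\xi_{u_k}\to\xi_u$ uniformly. The $L^2$ gradient of $I$ at $u_k$ is $2N(\xi_{u_k})u_k+\mathcal I^*\nu_k$, with $\nu_k$ bounded in $(C^0)^*$. Its component normal to $\cP_b$ is $\mathcal I^*d\mathcal E(\xi_{u_k})^*\mu_k$. The multipliers $\mu_k$ are bounded, because $d\mathcal E(\xi_{u_k})\mathcal I$ converges in norm to a surjection. As $\mathcal I^*$ is compact, $N(\xi_{u_k})u_k$ converges along a subsequence, and then so does $u_k$. This proves the Palais--Smale condition. Since $I\ge0$, the minimum is attained.

With $\alpha=2h(a,\bullet)$, the first variation is
\[
dI(w)=\int_0^T\Bigl(\ip{\alpha}{D_t^2w+R(w,v)v}-\tfrac14(\nabla_wh^*)(\alpha,\alpha)\Bigr)dt .
\]
Thus criticality means that \eqref{eq:system} holds weakly. In that case $D_t^2\alpha\in L^1$, so $(q,v,\alpha,p)$ is an absolutely continuous solution of a smooth system, and is smooth.
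\end{proof}

\subsection{Stability and uniqueness}

The Hessian $I''$ at a spline is a quadratic form on the space $H^2_0$ of fields $w$ with $w=D_tw=0$ at both ends. We call the spline \emph{stable} if $I''\ge0$. Local minimizers are stable.

The integrand of $I''$ is quadratic in $(w,D_tw,D_t^2w)$, with smooth coefficients and leading term $2h(D_t^2w,D_t^2w)$. By Rellich's theorem, $I''$ is coercive whenever it is positive definite. We also use the classical Jacobi argument (compare \cite{CLC}):
\begin{equation}\label{eq:jacobi}
\text{a stable spline has }I''>0\text{ on every proper subinterval.}
\end{equation}
Indeed, a field on the subinterval with $I''(w)=0$, extended by zero, lies in the kernel of a nonnegative form. It therefore solves a regular linear equation of order four. As it vanishes on an interval, it is zero.

\begin{proposition}\label{prop:equiv}
The following are equivalent:
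\begin{enumerate}
\item[(i)] every spline is optimal;
\item[(ii)] every $\cP_b$ contains exactly one optimal curve;
\item[(iii)] every $\cP_b$ contains exactly one spline;
\item[(iv)] $Q$ is simply connected and every spline is stable.
\end{enumerate}
If they hold, then $Q$ is contractible and all nonempty sublevel sets $\{I\le E\}\subset\cP_b$ are path connected.
\end{proposition}

\begin{proof}
(iv)$\Rightarrow$(iii). Every spline on a compact interval extends to a longer one. By \eqref{eq:jacobi}, all critical points are nondegenerate local minima. By the Palais--Smale condition, every negative gradient line converges to one of them, and their basins are open. The space $\cP_b$ is connected because $Q$ is simply connected: one smooths a homotopy and corrects its end velocities in charts. So there is only one basin. The gradient lines also show that sublevel sets are path connected.

(iii)$\Rightarrow$(ii). This follows from Proposition~\ref{prop:PS}.

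(ii)$\Rightarrow$(i). Let $\mathcal D$ be the set of pairs consisting of an initial value for \eqref{eq:system} and a time $T>0$ such that the solution exists on $[0,T]$. It is a connected manifold of dimension $4d+1$, which is also the dimension of the space of boundary data. Let $\Phi$ send an element of $\mathcal D$ to its boundary data, and let $\Psi(b)\in\mathcal D$ represent the optimal curve in $\cP_b$.

If $b_k\to b$, then $\Psi(b_k)$ is relatively compact in $\mathcal D$ by Lemma~\ref{lem:compact}. Every limit has cost at most $\limsup S(b_k)\le S(b)$, so it equals $\Psi(b)$. Thus $\Psi$ is continuous and injective. Its image is open by invariance of domain, and closed because it is the fixed set of $\Psi\circ\Phi$. Hence $\Psi$ is onto, which is (i).

(i)$\Rightarrow$(iv). Stability is clear. If $Q$ is not simply connected, join two distinct lifts of a point by an optimal rest-to-rest curve in the universal cover. Its projection is a spline of positive cost with the boundary data of a constant curve, contradicting (i).

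Finally, the optimal rest-to-rest curves of duration $1$ from a fixed point depend continuously on their endpoint, so they contract $Q$.
\end{proof}

Stability is unaffected by coverings. Thus all splines on $Q$ are stable exactly when (i)--(iii) hold on the universal cover. In that case they are all local minimizers.

\section{The dual metric case}\label{sec:dual}

In this section, we take $h=g$ and extract the curvature from the splines that run along one geodesic. The result is Theorem~\ref{thm:dual}.

\subsection{Splines along a geodesic}\label{sub:along}

Let $d\ge2$, and let $c:\R\to Q$ be a unit speed geodesic without conjugate points. Primes denote derivatives in its arclength $x$. A parallel orthonormal frame identifies normal fields with maps to $\R^m$, $m=d-1$, and identifies $R(\bullet,c')c'$ with a symmetric matrix $K(x)$. Let $\cJ$ be the space of solutions of $J''+KJ=0$.

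For every polynomial $s$ of degree at most three, $c(s(t))$ is a spline. For a normal field $y$ along it, Appendix~\ref{app} gives
\begin{equation}\label{eq:second}
\tfrac12I''(y)=\int\Bigl(|\ddot y+\dot s^2Ky|^2+\dot s\dddot s\ip{Ky}{y}-2\dot s\ddot s\ip{Ky}{\dot y}\Bigr)dt .
\end{equation}
On an interval where $\dot s\ne0$ we can write $y=Y(s(t))$, and the integrand equals
\begin{equation}\label{eq:reduced}
\dot s^4|Y''+KY|^2-\dot s\dddot s\bigl(|Y'|^2-\ip{KY}{Y}\bigr)+\frac d{dt}\bigl(\dot s\ddot s|Y'|^2\bigr).
\end{equation}

We recall the construction of \cite{Hopf,Green}. Let $A,B$ be the matrix solutions of the Jacobi equation with $A(0)=B'(0)=\mathrm{Id}$ and $A'(0)=B(0)=0$. For $x\neq0$ the matrix $B(x)$ is invertible. Constancy of Wronskians shows that $B^TB'$ and $Z=B^{-1}A$ are symmetric, and that
\[
Z'=-W,\qquad W=B^{-1}B^{-T}.
\]
For $r,r'>0$, the broken Jacobi field with values $0,e,0$ at $-r',0,r$ has index form
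\[
\int\bigl(|Y'|^2-\ip{KY}Y\bigr)dx=\ip{(Z(r)-Z(-r'))e}{e}.
\]
This is nonnegative because there are no conjugate points. By monotonicity, the limits $Z_\pm=Z(\pm\infty)$ exist, and
\begin{equation}\label{eq:green}
Z_+\ge Z_-,\qquad \int_{|x|\ge1}\|B^{-1}\|^2dx<\infty .
\end{equation}

\subsection{Pausing and turning back}

\begin{lemma}\label{lem:pause}
If $c(t^3)$ is stable on every compact interval, then $Z_+=Z_-$.
\end{lemma}

\begin{proof}
Fix $e\in\R^m$. Choose a smooth $\chi:\R\to[0,1]$ equal to $1$ on $[-L,L]$, supported in $[-2L,2L]$, with $|\chi'|\le2/L$. Put
\[
Y=B\zeta,\qquad \zeta(x)=\int_x^{\pm\infty}\chi We\,dr\quad\text{for }\pm x>0 .
\]
For $0<\pm x\le L$ we have $Y=Ae-B(Z_\pm e+\epsilon_\pm)$, where the constant vectors $\epsilon_\pm$ tend to zero as $L\to\infty$. Thus $Y$ is continuous, piecewise smooth and compactly supported, with $Y(0)=e$ and $Y'(0\pm)=-Z_\pm e+o(1)$. For $x\ne0$,
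\[
\kappa:=Y''+KY=B^{-T}(B^TB\zeta')'=-\chi'B^{-T}e .
\]
By \eqref{eq:green},
\[
\int x^2|\kappa|^2dx\le16\int_{|x|\ge L}|B^{-T}e|^2dx\to0,\qquad
\int\ip\kappa Y dx=-\int\chi'\ip e\zeta dx\to0 .
\]
Integration by parts shows that the index form of $Y$ tends to $\ip{(Z_+-Z_-)e}e$.

The field $y=Y(t^3)$ is $C^2$ with compact support. The total derivative in \eqref{eq:reduced} contributes nothing on either half-line. Therefore
\begin{equation}\label{eq:pause}
\tfrac12I''(y)=27\int x^2|\kappa|^2dx-6\int\bigl(|Y'|^2-\ip{KY}Y\bigr)dx\longrightarrow-6\ip{(Z_+-Z_-)e}e .
\end{equation}
Stability gives $Z_+\le Z_-$, and \eqref{eq:green} gives equality.
\end{proof}

Let $\cJ^\pm$ be the set of $J\in\cJ$ with $\int_1^\infty|J(\pm x)|^2x^{-3/2}dx<\infty$. These spaces do not depend on the choice of origin on $c$.

\begin{lemma}\label{lem:turn}
Suppose that all the splines $c(x\pm t^2)$, $x\in\R$, are stable on every compact interval. Then $\cJ^\pm=\{(A-BZ_\pm)e:e\in\R^m\}$, and every $J\in\cJ^\pm$ satisfies
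\begin{equation}\label{eq:half}
\int_0^\infty\frac{|J(x\pm r)|^2-|J(x)|^2}{r^{3/2}}\,dr\le0\qquad\text{for all }x\in\R .
\end{equation}
\end{lemma}

\begin{proof}
By translation and reversal of $c$, it suffices to treat $x=0$ and the upper sign. For $L>0$, define a symmetric form on $\cJ$ by
\begin{align*}
G_L(J,\tilde J)&=\lim_{\epsilon\to0}\Bigl(\int_\epsilon^L\frac{\ip J{\tilde J}}{x^{3/2}}\,dx-\frac{2\ip{J(0)}{\tilde J(0)}}{\sqrt\epsilon}\Bigr)\\
&=\int_0^L\frac{\ip J{\tilde J}-\ip{J(0)}{\tilde J(0)}}{x^{3/2}}\,dx-\frac{2\ip{J(0)}{\tilde J(0)}}{\sqrt L}.
\end{align*}

\emph{Step 1: $G_L$ is nondegenerate.} Suppose that $J\ne0$ lies in its kernel, and let $e=J(0)$. Let $Y_1$ solve
\[
Y_1''+KY_1=x^{-3/2}(J-e)+4x^{1/2}Ke,\qquad Y_1(0)=Y_1'(0)=0 .
\]
The right side is $O(x^{-1/2})$, so $Y_1^{(j)}=O(x^{3/2-j})$ for $j=0,1,2$. The field $Y=-4x^{1/2}e+Y_1$ satisfies $Y''+KY=x^{-3/2}J$.

For $\tilde J\in\cJ$, the Wronskian $\ip{Y'}{\tilde J}-\ip Y{\tilde J'}$ has derivative $x^{-3/2}\ip J{\tilde J}$. Its value at $\epsilon$ is $-2\epsilon^{-1/2}\ip e{\tilde J(0)}+O(\epsilon^{1/2})$. Its value at $L$ is therefore $G_L(J,\tilde J)=0$. Since $\tilde J$ is arbitrary, $Y(L)=Y'(L)=0$.

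It follows that the odd field
\[
y(t)=\operatorname{sign}(t)\,Y(t^2)=-4te+\operatorname{sign}(t)\,Y_1(t^2)
\]
is a nonzero $C^2$ element of $H^2_0(-\sqrt L,\sqrt L)$. For $s=t^2$ the integrand of \eqref{eq:second} is even, and \eqref{eq:reduced} gives
\[
\tfrac12I''(y)=2\lim_{\epsilon\to0}\Bigl(8\int_\epsilon^L\frac{|J|^2}{x^{3/2}}\,dx-4\sqrt\epsilon\,|Y'(\epsilon)|^2\Bigr)=16\,G_L(J,J)=0 .
\]
Here we used $|Y'(\epsilon)|^2=4|e|^2/\epsilon+O(1)$. This contradicts \eqref{eq:jacobi}.

\emph{Step 2: fields satisfying the inequality exist.} The form $G_L$ is positive definite on $\cJ_0=\{J(0)=0\}$. For small $L$, it is negative definite on $\{J'(0)=0\}$. By Step 1 and continuity, its signature is $(m,m)$ for every $L$. So the $G_L$-orthogonal complement of $\cJ_0$ is negative definite. For each $e$, the set
\[
\{J\in\cJ: J(0)=e,\ G_L(J,J)\le0\}
\]
is consequently nonempty and compact. These sets decrease with $L$, since $\partial_LG_L(J,J)=|J(L)|^2L^{-3/2}$. A field in their intersection lies in $\cJ^+$ and satisfies \eqref{eq:half} at $x=0$.

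\emph{Step 3: an element of $\cJ^+$ is determined by its value at $0$.} Let $J=Ae+Bf\in\cJ^+$. Then $B^{-1}J\to Z_+e+f$ as $x\to\infty$. On the other hand, by \eqref{eq:green} and Cauchy--Schwarz,
\[
\int_1^\infty|B^{-1}J|\,x^{-3/4}dx<\infty .
\]
Since $x^{-3/4}$ is not integrable at infinity, $f=-Z_+e$. Together with Step 2, this proves both assertions.
\end{proof}

\subsection{Rigidity}

The next lemma is an analytic counterpart of the recurrence of Kemperman's one-sided oscillating random walk at its critical exponent $1/2$. The use of a logarithmic comparison function comes from that setting \cite{Kemperman,MPW}.

\begin{lemma}\label{lem:liouville}
Let $f:\R\to[0,\infty)$ be $C^1$. If $\int_0^\infty(f(x\pm r)-f(x))\,r^{-3/2}dr\le0$ for all $x$ and both signs, then $f$ is constant.
\end{lemma}

\begin{proof}
For $x>0$, the substitution $r=xt^2$ gives
\begin{equation}\label{eq:log}
\int_0^\infty\frac{\log|x-r|-\log x}{r^{3/2}}\,dr=\frac2{\sqrt x}\int_0^\infty\frac{\log|1-t^2|}{t^2}\,dt=0 .
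\end{equation}
Indeed, the primitive $-t^{-1}\log|1-t^2|+\log|(t-1)/(t+1)|$ is continuous at $1$ and tends to zero at $0$ and $\infty$.

If $f$ is not constant, we may translate so that $f(x_1)<f(0)$ for some $x_1$. Choose $\eta,\delta>0$ with $f\ge f(x_1)+2\eta$ on $[-2\delta,2\delta]$. The function $f_\epsilon=f+\epsilon\log|x|$ attains its minimum over $\{|x|\ge\delta\}$ at some point $x_*$. For small $\epsilon>0$ we have $f_\epsilon(x_*)\le f_\epsilon(x_1)<f(x_1)+\eta$, and hence $|x_*|>2\delta$. By symmetry, assume $x_*>0$. The hypothesis and \eqref{eq:log} give
\[
0\ge\int_{-\infty}^{x_*}\frac{f_\epsilon(y)-f_\epsilon(x_*)}{(x_*-y)^{3/2}}\,dy\ge\int_{-\delta}^{\delta}\frac{\eta+\epsilon\log|y|}{(x_*-y)^{3/2}}\,dy .
\]
The denominator in the last integral varies by a factor of at most $3^{3/2}$. So this integral is positive for small $\epsilon$, whatever the value of $x_*$. This is a contradiction.
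\end{proof}

\begin{theorem}\label{thm:dual}
Let $(Q,g)$ be complete, and let $\tilde g=g^*$ or, more generally, $\nabla\tilde g=0$.
\begin{enumerate}
\item Every spline is stable if and only if $g$ is flat.
\item Each of the properties (i)--(iii) of Proposition~\ref{prop:equiv} holds if and only if $(Q,g)$ is Euclidean space.
\end{enumerate}
\end{theorem}

\begin{proof}
A parallel $h$ is a complete metric with the same connection as $g$, so we may assume that $h=g$. We may also assume $d\ge2$ when proving flatness. If $g$ is flat, then $I$ is a convex quadratic functional on the universal cover, and all splines are stable.

Conversely, suppose that all splines are stable, and pass to the universal cover. A geodesic segment $c$ of length $L$ gives the rest-to-rest spline $c(L(3t^2-2t^3))$ on $[0,1]$. By Proposition~\ref{prop:equiv}(iii), two points are joined by only one geodesic. Hence all geodesics minimize length, and there are no conjugate points.

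Fix a geodesic. By Lemmas~\ref{lem:pause} and~\ref{lem:turn}, $\cJ^+=\cJ^-$, and each $J$ in this space satisfies \eqref{eq:half} with both signs. By Lemma~\ref{lem:liouville}, $|J|$ is constant. Differentiating at $0$ gives $\ip{Z_+e}e=0$ for every $e$, so the symmetric matrix $Z_+$ vanishes. Thus $J'(0)=0$ for all $J\in\cJ^+$. Since the origin is arbitrary, these fields are parallel. Their values span $\R^m$, so the Jacobi equation gives $K=0$. This holds along every geodesic, and $R=0$.

The second assertion follows from the first and Proposition~\ref{prop:equiv}.
\end{proof}

\section{The general cometric case}\label{sec:general}

In this section, $Q$ is closed and $\tilde g$ is arbitrary. In Sections~\ref{sub:bounded}--\ref{sub:flat} we assume that all splines are stable, so that the conclusions of Proposition~\ref{prop:equiv} hold on the universal cover. We derive restrictions first on $g$ and then on $\tilde g$, and collect them in Theorem~\ref{thm:general}.

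\subsection{Splines of bounded speed}\label{sub:bounded}

\begin{lemma}\label{lem:bounded}
A spline whose speed is bounded on its maximal forward interval $[0,t_+)$ is a geodesic.
\end{lemma}

\begin{proof}
Lift the spline to the universal cover. Let $|v|\le\rho$, $h\le\Lambda g$ and $0<T<t_+$. We build a competitor from three stages of duration $T/3$. The first brakes uniformly along a geodesic from the initial state to rest. The last accelerates uniformly along a geodesic from rest to the final state. Each of these costs at most $3\Lambda\rho^2/T$.

The two rest points are at distance $L\le4\rho T/3$. In the middle stage, we join them by a cubic reparametrization of a minimal geodesic, at cost at most $12\Lambda L^2/(T/3)^3$. Since the spline is optimal,
\[
\int_0^Th(a,a)\,dt\le582\,\Lambda\rho^2/T .
\]
Lemma~\ref{lem:compact} now gives $t_+=\infty$. Letting $T\to\infty$ gives $a=0$.
\end{proof}

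We use Pesin's stable manifold theorem in the following form \cite{Ruelle}. Consider a smooth diffeomorphism of a closed manifold, with any invariant probability measure. Through almost every point there is a $C^1$ disc, tangent there to the sum of the Oseledets spaces with negative exponents, whose points are forward asymptotic to that point.

\begin{proposition}\label{prop:lyap}
For every invariant probability measure of the geodesic flow on the unit tangent bundle $SQ$, all Lyapunov exponents vanish almost everywhere.
\end{proposition}

\begin{proof}
The submanifold $O=\{\alpha=p=0\}\cong TQ$ is invariant under \eqref{eq:system} and carries the geodesic flow. Multiply the vector field by a compactly supported function equal to $1$ near $SQ\subset O$. Its time-one map can then be regarded as a diffeomorphism of a closed manifold.

Along an orbit in $SQ$, the linearized flow on $TO$ is the Jacobi equation. On the quotient by $TO$ it is
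\[
D_t^2\delta\alpha+\ip{\delta\alpha}{R(\bullet,v)v}=0,
\]
because the bias term is quadratic in $\alpha$. After raising an index with $g$, this is again the Jacobi equation. The Lyapunov spectrum of a cocycle is the union of the spectra of an invariant subbundle and of its quotient. So if the geodesic flow has $k$ negative exponents at a typical point, the full flow has $2k$.

Suppose that $k>0$ on a set of positive measure. A typical stable disc there has dimension $2k$. It cannot lie in $O$, since the stable subspace of $TO$ has dimension $k$. The orbit of one of its points outside $O$ stays outside $O$ and approaches $SQ$. From some time on, it is a non-geodesic spline of bounded speed, contradicting Lemma~\ref{lem:bounded}. Hence $k=0$. The spectrum of the geodesic flow is symmetric about zero, so all exponents vanish.
\end{proof}

\subsection{The two-torus}

We need three classical results.
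\begin{itemize}
\item On a Riemannian two-torus, a shortest closed geodesic in a primitive homotopy class lifts to globally minimizing geodesics \cite{Hedlund}.
\item If, for every primitive class, each point lies on such a shortest closed geodesic, then the torus is flat \cite{Innami}; see also \cite{Bangert}.
\item Let $\tau$ be an orientation-preserving homeomorphism of the plane without fixed points. If $\sigma$ is an arc from $y$ to $\tau y$ with $\sigma\cap\tau\sigma=\{\tau y\}$, then $\bigcup_{k\in\mathbb Z}\tau^k\sigma$ is a simple curve \cite{Brouwer}.
\end{itemize}

\begin{proposition}\label{prop:torus}
If $Q$ is a two-torus, then $g$ is flat.
\end{proposition}

\begin{proof}
We work in the universal cover, with deck group $\Gamma\cong\mathbb Z^2$. Suppose that $g$ is not flat. Then $\Delta(y)=\dist(y,\tau y)$ is nonconstant for some primitive $\tau\in\Gamma$. We will find a disconnected sublevel set of $I$.

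\emph{Step 1: a barrier.} Since $\Delta$ is Lipschitz, it has a nonzero differential at some point $y$. Let $\sigma$ be a minimal segment from $y$ to $\tau y$. By the first variation formula, $\sigma$ and $\tau\sigma$ form a corner at $\tau y$. They meet nowhere else, since they are minimal segments of equal length from $\tau y$ to different points. Hence $\Sigma=\bigcup_k\tau^k\sigma$ is a properly embedded line, and $\tau$ preserves its two sides. Let $\Omega$ be the closed side on which the corner angles are less than $\pi$, and put $t_*=2\Delta(y)+1$.

There is $\epsilon_0>0$ such that every $H^2$ curve $\gamma:[-t_*,t_*]\to\Omega$ satisfies
\begin{equation}\label{eq:barrier}
\gamma(0)\in\Sigma,\quad \tfrac12\le|\dot\gamma(0)|\le2\quad\Longrightarrow\quad I(\gamma)\ge\epsilon_0 .
\end{equation}
Otherwise, translating by powers of $\tau$ and passing to a limit gives a geodesic in $\Omega$ with these conditions at time $0$. If it meets the interior of an edge, it is tangent to that edge and follows it. So in all cases it passes through a corner at a time in $(-t_*,t_*)$. This is impossible within an angle less than $\pi$.

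\emph{Step 2: an inexpensive excursion.} Let $\ell=\min\Delta$. Let $c$ be a unit speed lift of a shortest closed geodesic, with $c(t+\ell)=\tau c(t)$. It stays within bounded distance of $\Sigma$, and its $\Gamma$-translates lie arbitrarily far away on both sides. So we can choose $c\subset\Omega$ at distance greater than $2t_*$ from $\Sigma$, and $\beta\in\Gamma$ with $\beta c\cap\Omega=\emptyset$. Put $x=c(0)$.

Let $\sigma_n^\pm$ be a minimal segment from $x$ to $\tau^n\beta^{\pm1}x$, and write its length as $n\ell+f_\pm(n)$. As $c$ is minimizing, $f_\pm$ is bounded. Let $\theta_n^\pm$ be the larger of the angles that $\sigma_n^\pm$ makes with $c$ at its start and with $\beta^{\pm1}c$ at its end. Add one period of the corresponding line at the end where this angle occurs, and cut the corner. By hinge comparison on the closed manifold $Q$, the cut saves length at least $c_0(\theta_n^\pm)^2$, with $c_0>0$ independent of large $n$. Since $\Gamma$ is abelian, in either case
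\[
f_\pm(n+1)\le f_\pm(n)-c_0(\theta_n^\pm)^2 .
\]
Thus $\theta_n=\theta_n^++\theta_n^-$ is square summable. We restrict to a subsequence on which $n\theta_n^2\to0$.

Follow, at unit speed, the four segments
\[
c|_{[-\ell,0]},\qquad \sigma_n^+,\qquad \tau^n\beta\sigma_n^-,\qquad c|_{[2n\ell,(2n+1)\ell]} .
\]
This takes time $T_n=(2n+2)\ell+O(1)$, and the three turning angles are at most $\theta_n$. In normal coordinates at a corner, the path is $tu_-$ for $t\le0$ and $tu_+$ for $t\ge0$. Replace it by $t(u_-+\psi(t)(u_+-u_-))$, where $\psi$ is a fixed smooth function rising from $0$ to $1$ in a small interval around $0$. The result differs from a geodesic by $O(\theta_n)$ in $C^2$, and it still passes through the corner point. We obtain a smooth curve $\gamma_1$ of cost $O(\theta_n^2)$ that meets $\beta c$, and so leaves $\Omega$.

\emph{Step 3: the contradiction.} The cubic reparametrization $\gamma_0$ of $c$ with the same boundary data has cost $O(n^{-3})$. Both curves therefore lie in a sublevel set $\{I\le E_n\}$ with $T_nE_n\to0$. By \eqref{eq:speed}, for large $n$ all curves in this set have speed in $[\frac12,2]$.

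By Proposition~\ref{prop:equiv}, a path in this set joins $\gamma_0$ to $\gamma_1$. The first curve on the path that meets $\Sigma$ is contained in $\Omega$. Its endpoints lie on $c$, so the time of contact is more than $t_*$ away from $0$ and $T_n$. Then \eqref{eq:barrier} gives $E_n\ge\epsilon_0$, which fails for large $n$.
\end{proof}

\subsection{Flat metrics}\label{sub:flat}

\begin{proposition}\label{prop:flat}
If $g$ is flat, then $\nabla\tilde g=0$.
\end{proposition}

\begin{proof}
By Bieberbach's theorem we may assume that $Q=\R^d/\Gamma$, with $\Gamma$ a lattice. Call a smooth periodic cometric on Euclidean $\R^d$ \emph{good} if all its splines are optimal. We must show that a good $h^*$ is constant.

\emph{Step 1: dimension one.} Write $h^*=\varphi(q)$, and suppose that $\varphi$ is not constant. Start at a maximum point of $\varphi$ with $v=p=0$ and $\alpha=1$, so that $H=\varphi_{\max}/4$. By time reversal, $q(t)$ is even. If $v(t_1)=0$ for some $t_1>0$, then on $[-t_1,t_1]$ the spline has the boundary data of a constant curve, and is not optimal. Hence $v>0$ on $(0,t_+)$. There,
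\[
\dot v=\frac{\varphi\alpha}2,\qquad \dot\alpha=\frac{\varphi\alpha^2-\varphi_{\max}}{4v},\qquad
\frac d{dt}\,\frac{\alpha^2-1}{v}=\frac{\alpha(\varphi-\varphi_{\max})}{2v^2},
\]
and $(\alpha^2-1)/v\to0$ as $t\to0$.

We claim that $v$ is bounded. At a zero of $\alpha$ we have $\dot\alpha<0$. So if $\alpha$ vanishes, it remains negative afterwards, and $v$ decreases. Otherwise $\alpha>0$ throughout, and the last identity gives $\alpha\le1$. This bounds $v$ if $t_+<\infty$. If $t_+=\infty$, then $v$ increases and $q\to\infty$, so $q$ crosses a region where $\varphi<\varphi_{\max}$. From then on $(\alpha^2-1)/v\le-\delta$ for some $\delta>0$, and $v\le1/\delta$. This proves the claim, which contradicts Lemma~\ref{lem:bounded}.

\emph{Step 2: averaging.} For $\tau\in\Gamma$, we show that $k^*(x)=\int_0^1h^*(x+r\tau)\,dr$ is good. Let $k$ be its dual metric. We use first order averaging \cite{SVM}: if $X(z,t,r)$ is smooth and $1$-periodic in $r$, then the solutions of $\dot z=X(z,t,nt)$ with fixed initial value converge uniformly to the solution of the $r$-averaged equation, on any compact interval where the latter exists. We include the accumulated cost among the variables $z$.

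Let $x(t)$ be a $k^*$-spline on $[0,T]$. Let $q_n$ be the $h^*$-spline with the same initial values, except that $n\tau$ is added to the velocity. Then $x_n=q_n-nt\tau$ solves \eqref{eq:system} with $h^*$ evaluated at $x_n+nt\tau$. The right side and the running cost $\frac14h^*(\alpha,\alpha)$ depend affinely on $h^*$ and its derivative. So $x_n\to x$ in $C^1$, and $I_h(q_n)\to I_k(x)$.

Let $y$ be a smooth curve with the boundary data of $x$, and put $\eta(t)=2k_{y(t)}(\ddot y,\bullet)$. Solve
\[
\ddot y_n=\tfrac12h^*_{y_n+nt\tau}(\eta,\bullet)
\]
with the initial state of $y$. Averaging gives $y_n\to y$ in $C^1$ and $I_h(y_n+nt\tau)\to I_k(y)$. Adding a cubic polynomial that tends to zero, we make the boundary data of $y_n$ agree with those of $x_n$. This changes the cost by $o(1)$, since $\ddot y_n$ is bounded and $h$ is uniformly continuous. The optimality of $q_n$ gives $I_k(x)\le I_k(y)$. Smooth competitors are dense, so $k^*$ is good.

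\emph{Step 3: reduction to dimension one.} Let $\omega$ be a primitive element of the dual lattice, and let $V=\ker\omega$. Averaging successively along a basis of $V\cap\Gamma$ gives a good cometric $k^*$ that depends only on $\omega(x)$. We claim that it is constant.

Let $e\in V$, and let $x_0$ and $x_1$ be maximum and minimum points of $k(e,e)$. The curve $x_0+\frac12t^2e$ is a spline, with constant $\alpha$ and $p=0$. It costs $Tk_{x_0}(e,e)$ on $[0,T]$. Shifting it by $x_1-x_0$ during the first unit of time, and back during the last, gives cost $Tk_{x_1}(e,e)+O(1)$. Hence $k(e,e)$ is constant.

Now $x+\frac12\mu t^2e$ is a spline for all $x\in\R^d$ and $\mu\in\R$. Choose $\nu$ with $\omega(\nu)=1$, and write $k_x(\nu,e)=f(\omega(x))$. Add $\epsilon\psi(t)\nu$ to this spline, where $0\neq\psi\in C_c^\infty(0,1)$. After an integration by parts, the change in cost is
\[
\epsilon^2\int_0^1\Bigl(k_x(\nu,\nu)\ddot\psi^2-2\mu f'(\omega(x))\dot\psi^2\Bigr)dt+o(\epsilon^2).
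\]
This must be nonnegative for every $\mu$, so $f'=0$.

Thus $k(\bullet,e)$ is constant for each $e\in V$, and we can choose $\nu$ to be $k$-orthogonal to $V$ everywhere. The splines of the one-dimensional metric $k(\nu,\nu)$ on $\R\nu$ are then splines in $\R^d$, so they are optimal. By Step 1, $k(\nu,\nu)$ is constant. This proves the claim.

The claim says that the Fourier coefficients of $h^*$ vanish at all nonzero multiples of $\omega$. Since $\omega$ is arbitrary, $h^*$ is constant.
\end{proof}

\subsection{Rigidity}

\begin{theorem}\label{thm:general}
Let $(Q,g)$ be a closed Riemannian manifold, and let $\tilde g$ be any cometric.
\begin{enumerate}
\item If every biased spline is stable, then $Q$ is aspherical and all Lyapunov exponents of all invariant probability measures of the geodesic flow on $SQ$ vanish. In particular, this flow has zero topological entropy, and $\pi_1(Q)$ has subexponential growth.
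\item Assume that $\dim Q\le2$, or that $g$ has no focal points, or that $\operatorname{Ric}\ge0$. Then every biased spline is stable if and only if
\[
R=0\qquad\text{and}\qquad\nabla\tilde g=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Asphericity and the vanishing of the exponents are Propositions~\ref{prop:equiv} and~\ref{prop:lyap}. Metric entropy is bounded by the integral of the sum of the positive exponents \cite{RuelleIneq}, so the topological entropy vanishes by the variational principle. Topological entropy bounds the exponential rate of volume growth in the universal cover \cite{Manning}, which gives the statement on $\pi_1(Q)$.

In the second part, sufficiency follows from Theorem~\ref{thm:dual}. For necessity, by Proposition~\ref{prop:flat} it is enough to show that $g$ is flat.

In dimension one there is nothing to prove. In dimension two, the first part leaves only the torus and the Klein bottle, and Proposition~\ref{prop:torus} applies to a finite cover.

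If $\operatorname{Ric}\ge0$, the universal cover is the Riemannian product of a Euclidean space and a closed manifold \cite{CG}. It is contractible, so the closed factor is a point.

Finally, suppose that there are no focal points, that is, nonzero Jacobi fields increase in length away from a zero. In the notation of Section~\ref{sub:along}, this gives $-Z(-r)\ge0$ for $r>0$. So $U=-Z_-$ is a nonnegative bounded measurable tensor on $SQ$. Along each geodesic, $P=A-BZ_-$ satisfies $P'=UP$, and $U'+U^2+K=0$ \cite{Green}. Thus $\log\det P(x)=\int_0^x\tr U$. Since the exponents vanish, Birkhoff's theorem gives $\int_{SQ}\tr U=0$ for Liouville measure. Hence $U=0$ along almost every geodesic, and $K=0$ there. By continuity, $R=0$.
\end{proof}

\subsection{Examples}

\begin{example}\textsc{(Buckling in the hyperbolic plane)}
Let $\tilde g=g^*$ and $K=-1$. Then $Z=\coth x$, and the limit in \eqref{eq:pause} is $-12$ for $|e|=1$. So $c(t^3)$ is unstable on some interval $[-T,T]$. By \eqref{eq:second}, so is $c(t^3+\epsilon t)$ for small $\epsilon>0$.

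The latter motion always moves forward along $c$, and its end speeds exceed its average speed. It is the only spline inside $c$ with its boundary data. Every optimal curve therefore leaves $c$, and its mirror image is a second optimal curve. In \cite[Section 4.3]{CH}, buckling under such compressed boundary conditions is associated with a non-dual cometric. Here curvature alone produces it.
\end{example}

\begin{example}\textsc{(The toroidal yaw-pitch mechanism)}
The toroidal mechanism of \cite[Section 3.3]{CH} has mass matrix $\operatorname{diag}((\ell+\cos\phi)^2,1)$. For $\ell>1$ this is a non-flat metric on the two-torus. By Theorem~\ref{thm:general}, every choice of actuator cometric admits a biased spline that is not a local minimizer. By Proposition~\ref{prop:equiv}, every choice also admits boundary data with two distinct optimal motions in the universal cover, where the total rotation of each joint is prescribed. The same conclusions hold for any mechanism with two unrestricted rotary joints and a non-flat mass metric.
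\end{example}

\appendix
\section{The second variation along a geodesic}\label{app}

We derive \eqref{eq:second}, a special case of the general second variation in \cite{CLC}. Let $h=g$, and consider $\exp_{c(s(t))}(\epsilon y(t))$. Its variation field $w$ satisfies $D_\epsilon w=0$. Commuting derivatives gives
\begin{align*}
D_\epsilon a&=D_t^2w+R(w,v)v,\\
D_\epsilon^2a&=D_t\bigl(R(w,v)w\bigr)+2R(w,v)D_tw+(\nabla_wR)(w,v)v+R(w,D_tw)v .
\end{align*}
At $\epsilon=0$ we have $w=y$, $v=\dot sc'$ and $a=\ddot sc'$. The last two terms are then orthogonal to $a$, by the skew symmetry of $R$ and $\nabla R$. Also $\ip{R(y,c')X}{c'}=-\ip{Ky}X$ for normal $X$. One integration by parts yields
\[
\int\ip{D_\epsilon^2a}{a}\,dt=\int\bigl(\dot s\dddot s\ip{Ky}y-2\dot s\ddot s\ip{Ky}{\dot y}\bigr)dt .
\]
Adding $\int|D_\epsilon a|^2dt$ gives \eqref{eq:second}.

If $y=Y(s)$, then $\dot y=\dot sY'$ and $\ddot y+\dot s^2Ky=\dot s^2(Y''+KY)+\ddot sY'$. The terms in $\ip{KY}{Y'}$ cancel, and the integrand of \eqref{eq:second} becomes
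\[
\dot s^4|Y''+KY|^2+2\dot s^2\ddot s\ip{Y''}{Y'}+\ddot s^2|Y'|^2+\dot s\dddot s\ip{KY}Y .
\]
Expanding the total derivative in \eqref{eq:reduced} gives the same expression.

\end{document}
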